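\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remnn}{Remark}

\newcommand{\rad}{\operatorname{rad}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Mah}{\mathsf{M}}
\newcommand{\words}{\{\mathrm H,\mathrm T\}^N}

\title{The Worst-Case Number of Flips Needed to Generate\\ a Discrete Uniform Distribution from Few Biased Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many flips are needed, in the worst case, to generate an exactly uniform distribution on $n$ elements from a few coins whose biases may be chosen to suit $n$. Logarithms are to base $2$, and $\rad n$ is the product of the distinct primes dividing $n$. We prove that a single coin, whatever its bias, needs at least $\log(n\rad n)-O(\log\log n)$ flips. The optimum for one coin is therefore $2\log n+O(\log\log n)$, about twice the entropy, for all squarefree $n$ and for almost all $n$. A new construction shows that the lower bound is also asymptotically attained for prime powers. A second coin removes the factor $2$. For every $n$, two rational coins suffice with $\log n+O((\log n)^{1/3})$ flips, three with $\log n+O(\log\log n)$ flips, and $2\log^* n+1$ with $\log n+O(1)$ flips.
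\end{abstract}

\section{Background}

Von Neumann \cite{vN} showed how to obtain a fair bit from a coin of unknown bias, and Dijkstra \cite{Dij} did the same for a prime number of outcomes. Lei \cite{Lei} gave a simple form of Dijkstra's rule, which adds the positions of the heads modulo the prime. Lei extended it to every $n$, at a cost that depends on the prime factorization of $n$. The expected number of flips in this problem has been studied extensively \cite{Eli,SW84,SW15,Gra}. All these procedures can run arbitrarily long, and this is unavoidable when the bias is unknown.

Feldman, Impagliazzo, Naor, Nisan, Rudich and Shamir \cite{Fel} asked for a \emph{bounded} number of flips, and in exchange allowed the biases to be chosen. In their model a procedure is a finite binary tree. Each internal node names the coin to flip, each leaf names an output in $\{0,\dots,n-1\}$, and all flips are independent. Let $F_k(n)$ be the least depth of such a tree with exactly uniform output, over all choices of at most $k$ biases in $(0,1)$. The biases may depend on $n$. Let $F_k^{\Q}(n)$ be the same minimum over rational biases. Counting leaves gives the entropy bound
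\[
F_k^{\Q}(n)\ge F_k(n)\ge\log n .
\]

It was shown in \cite{Fel} that $O(\log n)$ flips suffice with one irrational coin or with two rational coins, the latter construction using about $2\log n$ flips. Itoh \cite{Ito} reached $\lceil\log n\rceil$ flips with one coin for each digit $1$ in the binary expansion of $n$. He also showed that this many coins are necessary at that depth when $n=2^d-1$, $d\ge3$. Further constructions appear in \cite{Ueh,GV,Vig}. To our knowledge, for a fixed number of coins there has been no upper bound for general $n$ with leading constant below $2$, and no lower bound on $F_k$ with leading constant above $1$.

We determine the leading constant for every fixed $k\ge2$ and all $n$, and for $k=1$ and almost all $n$. The results are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Bound & Valid for & Theorem\\
\hline
$F_1(n)\ge\log(n\rad n)-2\log\log n-5$ & all $n\ge2$ & \ref{thm-lower}\\
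$F_1(n)=2\log n+O(\log\log n)$ & squarefree $n$; almost all $n$ & \ref{thm-lower}\\
$F_1(n)=\log(n\rad n)+O(\sqrt{\log n\log\log n})$ & powers of squarefree integers & \ref{thm-power}\\
$F_2^{\Q}(n)=\log n+O((\log n)^{1/3})$ & all $n$ & \ref{thm-two}\\
$F_3^{\Q}(n)\le\log n+4\log\log n+20$ & all $n\ge2$ & \ref{thm-three}\\
$F_{2\log^*n+1}^{\Q}(n)\le\log n+39$ & all $n\ge2$ & \ref{thm-three}\\
\hline
\end{tabular}
\end{center}
Asymptotic statements refer to $n\to\infty$, with absolute implied constants. For one coin, then, the dependence on the prime factorization belongs to the worst-case problem itself: a die with $p^t$ faces costs asymptotically $(t+1)\log p$ flips.

Section \ref{sec-old} recalls the one-coin method of \cite{Fel}, and Section \ref{sec-idea} sets up the algorithm that all our constructions use. Section \ref{sec-lower} proves the lower bound, apart from an analytic lemma proved in Appendix \ref{app}. Sections \ref{sec-power}, \ref{sec-two} and \ref{sec-three} give the constructions with one, two, and three or more coins.

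\section{The One-Coin Method of Feldman et al.}\label{sec-old}

Let a coin show heads with probability $a$, and put $b=1-a$ and $r=a/b$. By adding unused flips, we may assume that a procedure of depth $N$ always makes $N$ flips. It is then a partition of $\words$ into sets $A_0,\dots,A_{n-1}$. Let $S_k$ be the set of words with $k$ heads, and let
\[
C_u(x)=\sum_{k=0}^N|A_u\cap S_k|\,x^k .
\]
A word in $S_k$ has probability $r^k/(1+r)^N$. So a procedure with uniform output amounts to $n$ polynomials with nonnegative integer coefficients such that
\begin{equation}\label{eq-basic}
\sum_{u=0}^{n-1}C_u(x)=(1+x)^N,\qquad C_u(r)=\frac{(1+r)^N}{n}\quad\text{for all }u .
\end{equation}
For $n\ge2$ the polynomial $(1+x)^N-nC_u(x)$ has a nonzero constant term. Hence a bounded procedure works for only finitely many biases, all algebraic.

Dijkstra and Lei share each $S_k$ equally among the outputs and reject the words that cannot be shared. The idea of \cite{Fel} is to make the rejected words an output of their own, and to tune the bias.

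\begin{algorithm}[ht]
\caption{$\mathcal A_1(n)$: One Coin with a Tuned Bias}
\textbf{Input:} Integers $n\ge3$ and $N$, and a coin\\
\textbf{Output:} Integer in $\{0,\dots,n-1\}$
\begin{algorithmic}[1]
\State Flip the coin $N$ times. Let $k$ be the number of heads, and $\varrho\ge0$ the lexicographic rank of the word in $S_k$
\State If $\varrho<(n-1)\lfloor\binom Nk/(n-1)\rfloor$, \Return $\varrho\bmod(n-1)$
\State Else \Return $n-1$
\end{algorithmic}
\end{algorithm}

The first $n-1$ outputs are equally likely. The probability of the last tends to $1$ as $a\to0$, and is at most $(N+1)n2^{-N}$ at $a=1/2$. For $N=\lceil2\log n+\log\log n\rceil+3$ this is at most $1/n$, so some $a\in(0,1/2]$ makes the output uniform. Since $F_1(2)=1$, we have
\begin{equation}\label{eq-old}
F_1(n)\le2\log n+\log\log n+4\qquad(n\ge2).
\end{equation}
We claim no novelty for \eqref{eq-old}.

\section{The Main Idea and a General Algorithm}\label{sec-idea}

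Two sets of words can have the same probability without containing equally many words from each $S_k$, because $r$ satisfies polynomial relations. Each relation lets two outputs trade words. An average output owns only $2^N/n$ words, so a short procedure needs small relations.

With one coin, every relation is a multiple of the minimal polynomial $f$ of $r$. We shall see that \eqref{eq-basic} forces $f$ to be a power of $1+x$ modulo each prime dividing $n$. This makes the size of $f$ at least about $\rad n$, which explains the lower bound. With more coins, one flip of the last coin can supply the denominator $n$, and the other coins are free to have small relations.

We now make the trading precise. An \emph{experiment} is a rule for making exactly $N$ flips, possibly of different coins. Its records, the words in $\words$, are sorted into \emph{types} $i\in I$. There are $y^0_i$ words of type $i$, each with probability $w_i/(w\cdot y^0)$, where the $w_i$ are positive weights. A \emph{move} is a vector $v\in\Z^I$ with $w\cdot v=0$. The following elementary rounding lemma replaces equal sharing.

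\begin{lemma}\label{lem-deal}
Let $\nu$ be a positive integer and let $y=\nu z+\sum_jc_jv_j$, where $z\in\Z^I$, the $c_j$ are integers, and the $v_j$ are finitely many moves. Suppose that every $i\in I$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $y_i\ge\nu\sum_j|v_{j,i}|$;
\item[(b)] $z_i\ge0$, and $c_jv_{j,i}\ge0$ for all $j$.
\end{enumerate}
Then the integer vectors
\[
y^{(u)}=z+\sum_j\Big\lfloor\frac{c_j+u}{\nu}\Big\rfloor v_j,\qquad0\le u<\nu,
\]
are nonnegative, have sum $y$, and satisfy $w\cdot y^{(u)}=w\cdot z$.
\end{lemma}

\begin{proof}
For an integer $c$, the $\nu$ numbers $\lfloor(c+u)/\nu\rfloor$ have sum $c$, and each is the floor or the ceiling of $c/\nu$. So the vectors have sum $y$, and $y_i^{(u)}\ge y_i/\nu-\sum_j|v_{j,i}|$. This gives nonnegativity under (a). Each of these numbers is also zero or of the same sign as $c$, which gives nonnegativity under (b). The last assertion holds because the $v_j$ are moves.
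\end{proof}

\begin{algorithm}[ht]
\caption{$\mathcal A_2(n)$: Sharing Words by Means of Moves}
\textbf{Input:} An experiment; data as in Lemma \ref{lem-deal} with $\nu\in\{n-1,n\}$; if $\nu=n-1$, a coin of bias $\beta=(w\cdot y^0)/(n\,w\cdot z)$\\
\textbf{Output:} Integer in $\{0,\dots,n-1\}$
\begin{algorithmic}[1]
\State Perform the experiment. Let $i$ be the type of the record, and $\varrho\ge0$ its lexicographic rank within that type
\State If $\varrho\ge y_i$, \Return $n-1$
\State If $\nu=n-1$, flip the $\beta$-coin, and on tails \Return $n-1$
\State \Return the $u$ for which $\sum_{u'<u}y_i^{(u')}\le\varrho<\sum_{u'\le u}y_i^{(u')}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem-alg}
Assume the hypotheses of Lemma \ref{lem-deal}, and put $Z=y^0-y$. The output of $\mathcal A_2(n)$ is uniform in each of the following cases.
\begin{enumerate}
\item[(i)] $\nu=n$ and $Z=0$. The algorithm then makes $N$ flips.
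\item[(ii)] $\nu=n-1$, $Z\ge0$ and $w\cdot Z<(w\cdot y^0)/n$. It then makes at most $N+1$ flips, and $\beta$ is rational if the weights are.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $u<\nu$, the words assigned to $u$ have total probability $\theta=(w\cdot z)/(w\cdot y^0)$. In case (i), $\theta=1/n$. In case (ii), $(n-1)\theta>1-1/n$, so $\beta=1/(n\theta)$ lies in $(0,1)$. Each $u<n-1$ is returned with probability $\beta\theta=1/n$, and hence so is $n-1$.
\end{proof}

We will also use the following standard estimates, for integers $J\ge1$ and $0\le k\le J$:
\begin{equation}\label{eq-binom}
\frac{4^J}{2J+1}\,e^{-2k^2/J}\le\binom{2J}{J+k}\le\sum_{j\ge k}\binom{2J}{J+j}\le4^Je^{-k^2/J}.
\end{equation}
The last is Hoeffding's inequality \cite{Hoe}. The first is the usual lower bound on the size of a type class \cite[Section 11.1]{CT}, combined with the bound $4\delta^2$ on the relative entropy, in nats, of a $(1/2+\delta)$-coin with respect to a fair coin.

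\section{A Lower Bound for One Coin}\label{sec-lower}

For a nonzero polynomial $f=c\prod_{i=1}^d(x-\zeta_i)$ and $\rho>0$, the Mahler measure at radius $\rho$ is
\[
\Mah_\rho(f)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\ln|f(\rho e^{\mathrm i\phi})|\,d\phi\Big)=|c|\prod_{i=1}^d\max(\rho,|\zeta_i|),
\]
where the second equality is Jensen's formula. Put $\Mah_\rho(0)=0$. This quantity is multiplicative in $f$ and continuous in $\rho$. If $f_ix^i$ is the lowest nonzero term of $f$, then
\begin{equation}\label{eq-mahler}
|f_i|\rho^i\le\Mah_\rho(f)\le\max_{|x|=\rho}|f(x)| .
\end{equation}
Define
\[
\partial f=(1+x)f'-(\deg f)f .
\]
Then $\partial(fg)=g\,\partial f+f\,\partial g$, and $\partial f=0$ exactly when $f$ is a constant times a power of $1+x$.

Up to sign, $\partial f$ is a polar derivative. The next lemma is a variant of the classical inequality $\Mah_1(f')\le(\deg f)\Mah_1(f)$; see \cite{dBS,Mah}. It is proved in Appendix \ref{app}.

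\begin{lemma}\label{lem-polar}
If $f$ has degree $d\ge1$ and $0<\rho\le1$, then $\Mah_\rho(\partial f)\le(2d/\rho)\,\Mah_\rho(f)$.
\end{lemma}

\begin{thm}\label{thm-lower}
One-coin procedures obey the following bounds.
\begin{enumerate}
\item[(i)] Let $n\ge2$. If a coin of any bias generates the uniform distribution on $n$ elements with at most $N$ flips, then $8N^22^N\ge n\rad n$. Consequently
\[
F_1(n)\ge\log(n\rad n)-2\log\log n-5 .
\]
\item[(ii)] $F_1(n)=2\log n+O(\log\log n)$ for all $n$ with $\rad n\ge n/\log n$. These $n$ include the squarefree integers and form a set of natural density $1$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $R=\rad n$. Exchanging heads and tails if necessary, assume that $r\le1$ in \eqref{eq-basic}. Exactly one output contains the word with no heads. Let $C_*$ be its polynomial, so that $C_*(0)=1$. Among the other $n-1$ polynomials choose one, $C$, with
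\[
C(1)\le\frac{2^N}{n-1}\le\frac{2^{N+1}}n .
\]
Let $cx^j$ be the lowest nonzero term of $C$. Then $c\ge1$ and $j\ge1$.

The polynomial $P=(1+x)^N-nC$ vanishes at $r$ and has $P(0)=1$. Its degree is $N$, since its coefficient of $x^N$ is $1$ modulo $n$. Let $f$ be the primitive minimal polynomial of $r$ over $\Z$, and let $d=\deg f$. By Gauss's lemma, $P=fg$ with $g\in\Z[x]$. We choose signs so that $f(0)=g(0)=1$.

Let $p$ be a prime dividing $n$. Then $fg\equiv(1+x)^N\pmod p$, and neither factor drops in degree modulo $p$. Unique factorization gives $f\equiv(1+x)^d$, and therefore $\partial f\equiv0\pmod p$. On the other hand $\partial f\ne0$, because $f$ has a positive root. Thus
\begin{equation}\label{eq-div}
\partial f\text{ is a nonzero polynomial whose coefficients are all divisible by }R.
\end{equation}
Let $i$ be the order of vanishing of $\partial f$ at $0$. There are two cases.

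\emph{Case 1: $i\le j-1$.} The polynomial $D=C_*-C$ vanishes at $r$ and has $D(0)=1$. Hence $D/f$ is a polynomial with constant term $1$, and $\Mah_r(D/f)\ge1$. By \eqref{eq-mahler} and $r\le1$,
\[
\Mah_r(f)\le\Mah_r(D)\le C_*(r)+C(r)=2C(r)\le2r^jC(1).
\]
Now \eqref{eq-div}, \eqref{eq-mahler} and Lemma \ref{lem-polar} give
\[
Rr^{j-1}\le Rr^i\le\Mah_r(\partial f)\le4d\,r^{j-1}C(1).
\]
Therefore $nR\le8N2^N$.

\emph{Case 2: $i\ge j$.} The lowest term of $\partial P=-n\big((1+x)C'-NC\big)$ is $-njc\,x^{j-1}$. Since $\partial P\equiv f\,\partial g\pmod{x^j}$ and $f(0)=1$, this is also the lowest term of $\partial g$. In particular $g$ is not constant, and $\Mah_1(\partial g)\ge n$. Also $\Mah_1(\partial f)\ge R$ by \eqref{eq-div}. Applying Lemma \ref{lem-polar} to both factors, we get
\[
nR\le4d(N-d)\,\Mah_1(P)\le N^2\big(2^N+nC(1)\big)\le3N^22^N .
\]

In both cases $8N^22^N\ge nR$. The stated bound on $F_1(n)$ is trivial if $N\ge2\log n$, and otherwise follows from $\log N\le1+\log\log n$. This proves (i).

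The estimate in (ii) follows from (i) and \eqref{eq-old}. For the density statement, let $s^2$ be the largest square dividing $n$, so that $n/R\le s^2$. For each fixed $s_0$, the integers with $s>s_0$ have upper density at most $\sum_{s>s_0}s^{-2}$, which tends to $0$ as $s_0\to\infty$.
\end{proof}

\section{Generating the Uniform Distribution on $m^t$ Elements with One Coin}\label{sec-power}

Running $\mathcal A_1(m)$ independently $t$ times costs about $2t\log m$ flips. We show that the extra $\log m$ flips need to be paid only once.

Let $n=m^t$ with $m\ge2$ and $t\ge1$, and assume that $n$ exceeds a sufficiently large absolute constant. Put $K=(\log n)^{26}$, let $h$ be the least integer with $4^h\ge Km$, and set
\[
N=2h(t+1),\qquad Q=m\lceil4^h/m\rceil,\qquad\lambda=\sqrt{2N\ln N}.
\]
Since $t\le\log n$, we have $\log n\le N\le(\log n)^2$. Thus $N$ is large, and
\begin{equation}\label{eq-param}
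K\ge N^{13},\qquad0\le Q-4^h\le4^h/K,\qquad\lambda<N/4\le ht .
\end{equation}
Let $s(x)=(x+2+x^{-1})^h$, with coefficients $s_j=\binom{2h}{h+j}$. Since $s(1)=4^h\le Q$, we can choose the coin so that $s(r)=Q$.

The experiment is $N$ flips of this coin. A word with $N/2+k$ heads has type $k$ and weight $r^k$. We identify vectors indexed by types with Laurent polynomials, so that $y^0=s^{t+1}$. For $L\ge0$ define
\[
B_L(x)=\sum_{|k|\le L}\binom{L-|k|+2}{2}x^k .
\]
Let $\mathcal B$ consist of the monomials $x^k$ with $|k|\le\lambda$ and the polynomials $B_L$ with $\lambda<L\le ht$. It has at most $N$ elements, all with coefficients in $[0,N^2]$. For each $B\in\mathcal B$, the product $(s-Q)B$ is supported on $|k|\le N/2$ and vanishes at $r$, so it is a move.

\begin{lemma}\label{lem-moves}
The family $\mathcal B$ has the following properties.
\begin{enumerate}
\item[(i)] If $B\in\mathcal B$ and $|k|>\lambda$, the coefficient of $x^k$ in $(s-Q)B$ is nonnegative.
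\item[(ii)] For $0\le i\le t$, the power $s^i$ is a combination of elements of $\mathcal B$ with nonnegative integer coefficients.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $B[k]$ for the coefficient of $x^k$ in $B$. The claim is clear if $B[k]=0$. By symmetry, it remains to treat $B=B_L$ and $\lambda<k\le L$. The coefficient in question equals
\[
\sum_{j=1}^hs_j\big(B[k+j]+B[k-j]-2B[k]\big)-(Q-4^h)B[k].
\]
The sequence $B[0],B[1],\dots$ is convex. The bracket in the sum therefore is nonnegative for $j\le k$. It equals $1$ for $j=1$, and it is at least $-2N^2$ for $j>k$. By \eqref{eq-binom}, $s_1\ge4^h/(8N)$ and $\sum_{j>k}s_j\le4^hN^{-4}$. By \eqref{eq-param}, the coefficient is at least
\[
4^h\Big(\frac1{8N}-\frac2{N^2}-\frac{N^2}K\Big)>0 .
\]

(ii) Put $J=hi\le N/2$. If $J\le\lambda$, the monomials suffice, so assume $J>\lambda$. The coefficients of $s^i$ are $g_k=\binom{2J}{J+k}$. Put
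\[
\gamma_L=g_L-3g_{L+1}+3g_{L+2}-g_{L+3}.
\]
Summing three times gives $s^i=\sum_{L=0}^J\gamma_LB_L$. Bringing the four binomial coefficients to a common denominator gives
\[
\gamma_L=\binom{2J+3}{J+L+3}\frac{(2L+3)\big((2L+3)^2-6J-7\big)}{(2J+1)(2J+2)(2J+3)} .
\]
Hence $\gamma_L\ge0$ for $L\ge\sqrt{2J}$, and in particular for $L>\lambda$.

The remainder $W=\sum_{L\le\lambda}\gamma_LB_L$ is supported on $|k|\le\lambda$, so it is enough to show that its coefficients are nonnegative. For $|k|\ge\sqrt{2J}$, only nonnegative $\gamma_L$ contribute. For $|k|<\sqrt{2J}$, we use
\[
\sum_{L>\lambda}\gamma_L\le g_{\lfloor\lambda\rfloor+1}\le4^JN^{-4}
\]
and \eqref{eq-binom} to obtain
\[
W[k]\ge g_k-N^2\sum_{L>\lambda}\gamma_L\ge4^J\Big(\frac{e^{-4}}{N+1}-\frac1{N^2}\Big)>0 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm-power}
One suitably chosen coin achieves the following.
\begin{enumerate}
\item[(i)] For all sufficiently large $n=m^t$,
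\[
F_1(n)\le(t+1)(\log m+26\log\log n+2).
\]
\item[(ii)] If $n$ is a power of a squarefree integer, in particular a prime power, then
\[
F_1(n)=\log(n\rad n)+O\big(\sqrt{\log n\log\log n}\big).
\]
\item[(iii)] Along any sequence of integers $n\to\infty$, we have $F_1(n)/\log n\to1$ if and only if $\log\rad n=o(\log n)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) We have the identity
\[
s^{t+1}=n\cdot\frac{Q^{t+1}}n+(s-Q)\sum_{i=0}^tQ^{t-i}s^i .
\]
The number $z=Q^{t+1}/n$ is a positive integer because $m\mid Q$, and we regard it as a constant polynomial. By Lemma \ref{lem-moves}(ii), the identity writes $y=y^0$ as $nz$ plus a nonnegative integer combination of the moves $(s-Q)B$, $B\in\mathcal B$. We check the hypotheses of Lemma \ref{lem-deal} with $\nu=n$.

Types with $|k|>\lambda$ satisfy (b), by Lemma \ref{lem-moves}(i). For $|k|\le\lambda$, note that $2^N=4^h(4^h)^t\ge QKn/2$. By \eqref{eq-binom} and \eqref{eq-param},
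\[
y_k\ge\frac{2^N}{(N+1)N^8}\ge\frac{QKn}{2(N+1)N^8}\ge nQN^3 .
\]
There are at most $N$ moves, and their coefficients have absolute value at most $QN^2$. So (a) holds. Lemma \ref{lem-alg}(i) gives $F_1(n)\le2h(t+1)$, and $2h\le\log(Km)+2$.

In the remaining parts we use the fact that $F_1(n)\le F_1(n')$ whenever $n\mid n'$, and we write $R=\rad n$.

(ii) The lower bound is Theorem \ref{thm-lower}. Let $n=R^g$ and $t_0=\sqrt{\log n/\log\log n}$. If $g\le t_0$, apply (i) with $m=R$ and $t=g$. Otherwise take $j=\lceil g/t_0\rceil$, $m=R^j$ and $t=\lceil g/j\rceil\le t_0+1$. Then $n\mid m^t$, $m^{t+1}\le nm^2$ and $\log m\le2(\log n)/t_0$. Applying (i) to $m^t$ gives
\[
F_1(n)\le\log n+O\big((\log n)/t_0+t_0\log\log n\big),
\]
as required.

(iii) Necessity follows from Theorem \ref{thm-lower}. For sufficiency, write $n=\prod p_i^{t_i}$ and put
\[
t=\Big\lceil\sqrt{\log n/(\log R+\log\log n)}\,\Big\rceil,\qquad m=\prod p_i^{\lceil t_i/t\rceil}.
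\]
Then $n\mid m^t$ and $m^t\le nR^{t-1}$. By (i),
\[
F_1(n)-\log n\le\frac{\log n}t+t\log R+O(t\log\log n)=O\Big(\sqrt{\log n\,(\log R+\log\log n)}\Big).\qedhere
\]
\end{proof}

\section{Generating the Uniform Distribution on $n$ Elements with Two Coins}\label{sec-two}

With a second coin, Lemma \ref{lem-alg}(ii) allows us to leave over a set of words of probability less than $1/n$. This is enough to remove the arithmetic obstruction of Section \ref{sec-lower}.

\begin{thm}\label{thm-two}
For all sufficiently large $n$,
\[
F_2^{\Q}(n)\le\log n+7(\log n)^{1/3}+10 .
\]
The first coin has bias $(q+1)/(2q+1)$, where $q=2^{\lceil(\log n)^{1/3}\rceil}$, and the second coin is flipped at most once.
\end{thm}

\begin{proof}
Put $\sigma=\lceil(\log n)^{1/3}\rceil$, $q=2^\sigma$ and $L=\sigma^2$, so that $q^L\ge n$. Let $N=2J$ be the least even integer that is at least $\log n+7\sigma$. Put $G=J+L$ and $\nu=n-1$. For large $n$ we have $q\ge N$ and $G<N$. Moreover $e^{2L^2/J}=e^{(4+o(1))\sigma}\le2^{5.8\sigma}$, so \eqref{eq-binom} gives
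\begin{equation}\label{eq-room}
\binom Nk\ge\frac{n\,2^{1.2\sigma}}{N+1}\ge2nqN^2\qquad(J\le k\le G).
\end{equation}

The experiment is $N$ flips of the first coin. A word with $k$ heads has type $k$ and weight $r^k$, where $r=1+1/q$. All weights lie in $[1,3)$. We identify vectors with polynomials, so that $y^0=(1+x)^N$. The multiples of $f=q+1-qx$ in $\Z[x]$ of degree at most $N$ are moves.

\emph{Step 1: the common weight.} For $z=z_Jx^J+z_Gx^G$ we have
\[
z(r)=r^Jq^{-L}\big(z_Jq^L+z_G(q+1)^L\big).
\]
As $z_J,z_G$ range over $\Z$, this takes every integer multiple of $r^Jq^{-L}$ as a value. Since $\nu r^Jq^{-L}<3$, we can choose $z$ so that $Y=(1+x)^N-\nu z$ satisfies
\[
3qN\le Y(r)<3qN+3 .
\]
Note that $Y_k=\binom Nk$ for $k$ outside $[J,G]$.

\emph{Step 2: the leftover words.} We carry from both ends toward position $J$. Starting from $E_{-1}=0$ and $V_{N+1}=0$, define
\[
E_k=\Big\lfloor\frac{Y_k+qE_{k-1}}{q+1}\Big\rfloor\quad(0\le k<J),\qquad
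V_k=\Big\lfloor\frac{Y_k+(q+1)V_{k+1}}q\Big\rfloor\quad(J<k\le N).
\]
Put $E_k=-V_{k+1}$ for $J\le k<N$, and let $E=\sum_{k=0}^{N-1}E_kx^k$ and $Z=Y-fE$. For $k\ne J$, the coefficient $Z_k$ is the remainder in one of the divisions above, so $0\le Z_k\le q$. Since $Z(r)=Y(r)\ge3qN$ and all weights are below $3$, also $Z_J\ge0$. Consequently
\begin{equation}\label{eq-left}
0\le Z_k\le Z(r)<2qN^2\le\frac{(1+r)^N}n\qquad\text{for all }k,
\end{equation}
where the last inequality follows from \eqref{eq-room}. Set $y=y^0-Z=\nu z+fE$.

\emph{Step 3: the moves.} We split $E$ into a low, a high and a middle part.

For $k<J$, induction gives $0\le E_{k-1}\le\frac1{q+1}\sum_{j<k}\binom Nj\le\binom Nk$. Therefore
\[
\alpha_k=E_k-E_{k-1}=\Big\lfloor\frac{\binom Nk-E_{k-1}}{q+1}\Big\rfloor\ge0 .
\]
The low part of $E$ is $\sum_{k<J}E_kx^k=\sum_{j<J}\alpha_jU_j$, where $U_j=\sum_{j\le k<J}x^k$. The move
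\[
fU_j=(q+1)x^j+\sum_{j<k<J}x^k-qx^J
\]
has its only negative coefficient at position $J$.

For $G<k\le N$, downward induction shows that $V_k\ge0$ and that
\[
\delta_k=V_k-V_{k+1}=\Big\lfloor\frac{\binom Nk+V_{k+1}}q\Big\rfloor\ge0 .
\]
Both $\binom Nk$ and $V_{k+1}$ are nonincreasing in this range. Hence $\gamma_k=\delta_k-\delta_{k+1}\ge0$, where $\delta_{N+1}=0$. Summing twice, the high part of $E$ is $\sum_{k\ge G}E_kx^k=\sum_{G<j\le N}\gamma_jW_j$, where $W_j=-\sum_{G\le k<j}(j-k)x^k$. The move
\[
fW_j=-(q+1)(j-G)x^G+\sum_{G<k\le j}(q-j+k)x^k
\]
has its only negative coefficient at position $G$, because $q\ge N$.

The middle part of $E$ gives an integer combination of the moves $fx^k$, $J\le k<G$. These are supported in $[J,G]$.

\emph{Step 4: conclusion.} We have written $y$ as $\nu z$ plus an integer combination of $N$ moves, whose coefficients have absolute value at most $2qN$. By Step 3, every type outside $[J,G]$ satisfies condition (b) of Lemma \ref{lem-deal}. For $J\le k\le G$, \eqref{eq-room} and \eqref{eq-left} give $y_k\ge\nu\cdot2qN^2$, which implies (a). By \eqref{eq-left}, Lemma \ref{lem-alg}(ii) applies. The number of flips is at most $N+1\le\log n+7\sigma+3$.
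\end{proof}

\section{Generating the Uniform Distribution with Three or More Coins}\label{sec-three}

Much of the work above went into types that contain few words. When a fair coin is also available, we can design the experiment so that no such types arise.

Let $\log^{(k)}$ be the $k$-th iterate of $x\mapsto\max(1,\log x)$, and let $\log^*n$ be the least $k\ge1$ with $\log^{(k)}n=1$.

\begin{thm}\label{thm-three}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] $F_3^{\Q}(n)\le\log n+4\log\log n+20$. Two of the coins have biases $1/2$ and $1/3$, and the third is flipped at most once.
\item[(ii)] For every $k\ge1$, $F^{\Q}_{2k+1}(n)\le\log n+4\log^{(k+1)}n+35$.
\item[(iii)] $F^{\Q}_{2\log^*n+1}(n)\le\log n+39$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Put $T=\max(4,\lceil\log n\rceil)$, $\kappa=\lceil\log(T+1)\rceil$, $N=\lceil\log n+4\log T\rceil+10$ and $\nu=n-1$. Then
\[
2^\kappa\le2T,\qquad\kappa+T\le N,\qquad T^3\le32n,\qquad2^N\ge2^{10}nT^4 .
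\]

Consider the walk on pairs $(t,k)$ that records $k$ heads in $t$ flips. By induction on $t$, we define numbers $\pi(t,k)$ and a set of \emph{live} nodes. The number $\pi(t,k)$ is the probability that the walk of a fair coin, stopped at its first node that is not live, visits $(t,k)$. A node is live if $t<T$ and $\pi(t,k)\ge T^{-2}$.

Let $I$ be the set of nodes with $\pi>0$. Then $|I|\le(T+1)(T+2)/2\le T^2$. Every node of $I$ other than the root $o=(0,0)$ has a live predecessor, so $\pi\ge1/(2T^2)$ on $I$. The fair walk stops before time $T$ with probability at most $T^{-2}\cdot T(T+1)/2<1$. Hence $I$ contains a node with $t=T$.

The experiment has three stages.
\begin{enumerate}
\item[1.] Use $\kappa$ fair flips to choose $\tau\in\{0,\dots,2^\kappa-1\}$.
\item[2.] Run the walk with the $1/3$-coin until it has made $\tau$ steps or is at a node that is not live.
\item[3.] Flip the fair coin until $N$ flips have been made in all.
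\end{enumerate}
The type of a record is the node at which the walk ends. A record of type $i=(t,k)$ has probability $2^{-N}w_i$, where
\[
w_i=(2/3)^k(4/3)^{t-k}=2^{2t-k}/3^t .
\]
Thus $w\cdot y^0=2^N$. Counting only the records with $\tau=t$ gives
\[
y_i^0\ge2^{N-\kappa}\pi(i)\ge\frac{2^N}{4T^3}\ge256\,nT .
\]
The product $\pi(i)w_i$ is the probability that the stopped walk of the $1/3$-coin, run without the cap $\tau$, visits $i$. Hence $w_i\le2T^2$.

For each $i\ne o$, fix a live predecessor $i'$. With $\mathbf e_i$ denoting a unit vector, define the move
\[
v_i=3\mathbf e_i-(3w_i/w_{i'})\,\mathbf e_{i'} .
\]
Here $3w_i/w_{i'}$ is $2$ after a head and $4$ after a tail. At each coordinate, the absolute values of the entries of all these moves therefore sum to at most $9$.

We have $w_o=1$, and some weight has denominator exactly $3^T$. So $w\cdot z$ takes every value in $3^{-T}\Z$ as $z$ ranges over $\Z^I$. Since $\nu\le3^T$, we can choose $z$ with
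\[
4T^4\le w\cdot(y^0-\nu z)\le4T^4+1 .
\]
Go through the nodes $i\ne o$ in order of decreasing $t$. At each one, subtract from $y^0-\nu z$ the multiple of $v_i$ that brings the current coordinate $i$ into $\{0,1,2\}$. Call the final vector $Z$. Its weight is still that of $y^0-\nu z$. The coordinates other than $o$ contribute at most $T^2\cdot2\cdot2T^2=4T^4$ to this weight, so $0\le Z_o\le4T^4+1\le129\,nT$.

The vector $y=y^0-Z$ is $\nu z$ plus an integer combination of the $v_i$, and $y_i\ge127\,nT\ge9\nu$ for every $i$. So every type satisfies condition (a) of Lemma \ref{lem-deal}. Also $w\cdot Z\le4T^4+1<2^N/n$, so Lemma \ref{lem-alg}(ii) applies. Since $T\le4\log n$, the number of flips is at most $N+1\le\log n+4\log\log n+20$.

(ii) We split $n$ along its binary expansion, as Itoh \cite{Ito} does, but into blocks of rapidly growing length. Put
\[
u_0=0,\qquad u_1=\lceil\log^{(k)}n\rceil,\qquad u_{i+1}=2^{u_i}\quad(i\ge1).
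\]
Then $u_i\ge i$ and $u_k\ge\log n$, so $n$ has at most $5u_k$ binary digits. Number these from the left. For $0\le i<k$, let $n_i$ be the contribution to $n$ of the digits in positions $5u_i+1,\dots,5u_{i+1}$. Then $n=\sum_in_i$ and $n_i\le n2^{1-5u_i}$. Each nonzero $n_i$ can be written as $m_i2^{j_i}$ with $m_i<2^{5u_{i+1}}$.

Divide the outputs into groups of sizes $n_i$, discarding empty groups. Go through the groups in order, accepting group $i$ with probability $n_i/\sum_{j\ge i}n_j$. The last group needs no flip. This uses at most $k-1$ rational coins, and it selects group $i$ with probability $n_i/n$ after at most $i+1$ flips.

Within the selected group, choose a uniform element by applying (i) to $m_i$, if $m_i\ge2$, and making $j_i$ fair flips. All groups share the coins $1/2$ and $1/3$, and each needs at most one more coin. The total number of coins is at most $(k-1)+2+k=2k+1$.

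When group $i$ is selected, the number of flips is at most
\[
(i+1)+\log n_i+4\log(5u_{i+1})+20 .
\]
For $i\ge1$ this is at most $\log n+i-u_i+22+4\log5\le\log n+32$. For $i=0$ it is at most $\log n+4\log^{(k+1)}n+35$, because $n_0\le n$ and $u_1\le2\log^{(k)}n$.

(iii) Take $k=\log^*n$ in (ii).
\end{proof}

\begin{remnn}
Lei \cite{Lei} stresses that a generator should not need an exponentially large table. Given their coins, all the procedures above run in time polynomial in $\log n$, including their setup. The numbers of types and moves, and the bit lengths of $z$, $c_j$ and $v_j$, are polynomial in $\log n$. These data are found by the displayed formulas and Euclid's algorithm. The rank of a word is computed by counting lattice paths, as in enumerative coding \cite{Cov}. The last step of $\mathcal A_2(n)$ is a binary search, using
\[
\sum_{u'<u}\Big\lfloor\frac{c+u'}\nu\Big\rfloor=u\Big\lfloor\frac c\nu\Big\rfloor+\max\big(0,\;u+(c\bmod\nu)-\nu\big)\qquad(0\le u\le\nu).
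\]
\end{remnn}

\begin{remnn}
We have not determined the leading term of $F_1(n)$ for every sequence of integers. An example left open is $n=3^tp$ with $p$ prime and $t$ of order $\log p$. Nor do we claim that the error terms in Theorems \ref{thm-two} and \ref{thm-three} are optimal. In particular, we do not know whether some fixed number of coins achieves $\log n+O(1)$ flips for all $n$.
\end{remnn}

\appendix
\section{Proof of Lemma \ref{lem-polar}}\label{app}

The argument is the classical one, based on Laguerre's theorem on polar derivatives. By continuity in $\rho$, we may assume $\rho<1$. Put $\alpha=-1/\rho$ and define the linear operator
\[
\mathcal DG(x)=d\,G(x)+(\alpha-x)G'(x).
\]
For $U(x)=f(\rho x)$ we have $\mathcal DU(x)=-(\partial f)(\rho x)$. It therefore suffices to prove
\begin{equation}\label{eq-goal}
\Mah_1(\mathcal DU)\le d(1+|\alpha|)\,\Mah_1(U).
\end{equation}

First let $G=c\prod_{i=1}^d(x-\zeta_i)$ with $c\ne0$ and all $|\zeta_i|\le1$. For $|x|>1$,
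\[
\frac{\mathcal DG(x)}{G(x)}=\sum_{i=1}^d\frac{\alpha-\zeta_i}{x-\zeta_i}.
\]
The map $\zeta\mapsto(\alpha-\zeta)/(x-\zeta)$ sends the closed unit disc onto a closed disc or a point. This image avoids $0$, because $|\alpha|>1$. By convexity the sum is nonzero, so $\mathcal DG$ has no zeros in $|x|>1$. It has degree $d-1$ and leading coefficient $c\sum_i(\alpha-\zeta_i)\ne0$. Hence
\begin{equation}\label{eq-inside}
\Mah_1(\mathcal DG)\le d(1+|\alpha|)\,|c| .
\end{equation}

Now form $\widetilde U$ from $U$ by replacing each factor $x-\zeta$ with $|\zeta|>1$ by $1-\bar\zeta x$. The polynomial $\widetilde U$ has degree $d$, its zeros lie in the closed unit disc, and its leading coefficient has modulus $\Mah_1(U)$. The identity
\[
|1-\bar\zeta x|^2-|x-\zeta|^2=(|\zeta|^2-1)(|x|^2-1)
\]
shows that $|U(x)|\le|\widetilde U(x)|$ for $|x|\ge1$. So for every complex $\mu$ with $|\mu|<1$, the polynomial $\widetilde U-\mu U$ has degree $d$ and no zeros in $|x|>1$.

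By the previous paragraph, $\mathcal D\widetilde U(x)\ne\mu\,\mathcal DU(x)$ whenever $|x|>1$ and $|\mu|<1$. This forces $|\mathcal DU(x)|\le|\mathcal D\widetilde U(x)|$ for $|x|>1$, and by continuity for $|x|=1$. Thus $\Mah_1(\mathcal DU)\le\Mah_1(\mathcal D\widetilde U)$, and \eqref{eq-inside} applied to $\widetilde U$ gives \eqref{eq-goal}. \qed

\end{document}
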